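# Short Proofs for the Polyhedrality of Cutting-plane Closures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu showed that a full-dimensional closure, given by a family of cuts that includes $0x\le 1$, is polyhedral exactly when the closed cone generated by the cuts has finitely many extreme rays. We prove this directly, by choosing one nearest point and one longest vector, without quoting Farkas' lemma or any structure theorem for cones. We then give a short proof of its principal application, the polyhedrality of the aggregation closure of a covering polyhedron. A single maximal counterexample shows, more generally, that every intersection of convex hulls of upward closed subsets of $\mathbb N^n$ is a rational covering polyhedron.

**Keywords:** Closure · Polyhedral · Aggregation cuts · Gordan–Dickson lemma.

## 1 Introduction

A rule for generating cutting-planes usually produces infinitely many inequalities. A basic question about such a rule is whether the points that survive all of its cuts still form a polyhedron. We use the notation of Zhu [10], and write $\alpha x$ for the inner product.

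**Definition 1.** The *closure* of the family of cuts $A\subseteq\mathbb R^{n+1}$ is
$$\mathcal F(A):=\{x\in\mathbb R^n\mid \alpha x\le\beta\ \text{ for all }(\alpha,\beta)\in A\}.$$

Let $\operatorname{cl\,cone}A$ be the smallest closed convex cone containing $A$. The main theorem of [10] is the following.

**Theorem 1.** *Let $A\subseteq\mathbb R^{n+1}$ contain $(0,\dots,0,1)$, and suppose that $\mathcal F(A)$ is full-dimensional. Then $\mathcal F(A)$ is a polyhedron if and only if $\operatorname{cl\,cone}A$ has finitely many extreme rays.*

The proof in [10] recovers a polar cone from an unbounded slice, identifies the valid inequalities, and establishes pointedness. It quotes the bipolar theorem, the polyhedrality of polars of polyhedral cones, and the fact that a pointed closed convex cone is polyhedral exactly when it has finitely many extreme rays. The shortest proof we know is in the later version [11]. It still quotes the last fact, together with the extended Farkas lemma of semi-infinite programming [6, Corollary 3.1.2], and these two results carry most of the work.

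We first move the origin into the interior of the closure. The cone then has a compact base, and each implication comes down to optimizing a Euclidean distance over a compact set. Polarity about an interior point, nearest points and farthest points are textbook devices (see, e.g., [2, 9]). What we gain is a short proof with no quoted theorem behind it, beyond the attainment of extrema on compact sets.

The longest argument in [10] applies Theorem 1 to a question of Bodur, Del Pia, Dey, Molinaro and Pokutta [3]. The definitions are recalled in Sect. 3.

**Theorem 2.** *The aggregation closure $\mathcal A(Q)$ of a covering polyhedron $Q$, with arbitrary nonnegative real data, is a rational covering polyhedron.*

Polyhedrality was proved in [3] for positive integer matrices. The general proof in [10] analyzes limits of facets, uses induction on the dimension, and quotes the well-quasi-ordering of integer packing sets [4] (see also Maclagan [7]). In [11] the result is extended to $k$-aggregation closures of covering sets. Pashkovich, Poirrier and Pulyassary [8] gave an independent proof for integer data, the simplest known to us. They treat inequalities with a zero coefficient by induction on the dimension. For the others they order the $n$-tuples of integer points that span facets, with a separate argument for tuples lying below no maximal one.

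Our proof needs no analysis of facets, no limits and no induction on the dimension. It does not use Theorem 1 either. Let $\mathbb N=\{0,1,\dots\}$, and call $S\subseteq\mathbb N^n$ an *upset* if $S+\mathbb N^n\subseteq S$. Theorem 2 is a special case of the next statement, which we have not seen in this generality.

**Theorem 3.** *For every nonempty family $\mathcal S$ of upsets of $\mathbb N^n$, the set $\bigcap_{S\in\mathcal S}\operatorname{conv}S$ is a rational covering polyhedron, possibly empty.*

The method is Noetherian induction, based on the Gordan–Dickson lemma. That lemma was applied to closures by Averkov [1], and also in [4, 8, 10]. We also use that only finitely many points of $\mathbb N^n$ violate an inequality $ax\ge b$ with positive coefficients. This observation underlies the positive case in [3].

Sect. 2 proves Theorem 1 and locates the extreme rays. Sect. 3 proves Theorems 3 and 2, and then shows that finitely many aggregations suffice. We do not revisit the results of [10] on Chvátal–Gomory closures.

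## 2 A Direct Proof of the Equivalent Condition

For $X\subseteq\mathbb R^n$, put $X^\circ:=\{x\in\mathbb R^n\mid \alpha x\le1\text{ for all }\alpha\in X\}$. Clearly $X^\circ=(\operatorname{conv}X)^\circ$. Norms are Euclidean. We need one classical fact, whose proof we include.

**Lemma 1.** *Let $X,Y\subseteq\mathbb R^n$ be compact convex sets containing $0$. If $X^\circ=Y^\circ$, then $X=Y$.*

*Proof.* Suppose, by symmetry, that $p\in X\setminus Y$. Let $q$ be a point of $Y$ nearest to $p$, and put $y:=p-q\neq0$. For $\alpha\in Y$, the function $t\mapsto\|y-t(\alpha-q)\|^2$ on $[0,1]$ is least at $t=0$, so $\alpha y\le qy$. Taking $\alpha=0$ gives $0\le qy<qy+\|y\|^2=py$. For any $s$ with $qy<s<py$ we get $y/s\in Y^\circ\setminus X^\circ$, a contradiction. □

*Proof (Proof of Theorem 1).* Write $F:=\mathcal F(A)$ and $K:=\operatorname{cl\,cone}A$. The inequalities satisfied by a given point form a closed convex cone, so $F=\mathcal F(K)$.

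Moving the origin to a point $x^0$ replaces $(\alpha,\beta)$ by $(\alpha,\beta-\alpha x^0)$. This is an invertible linear map that fixes $(0,\dots,0,1)$. We may therefore assume that $F$ contains a closed ball of radius $\varepsilon>0$ about $0$, so that $\varepsilon\|\alpha\|\le\beta$ for all $(\alpha,\beta)\in K$. Hence
$$D:=\{\alpha\in\mathbb R^n\mid(\alpha,1)\in K\}$$
is a compact convex set containing $0$, and each nonzero vector of $K$ is a positive multiple of exactly one $(\alpha,1)$ with $\alpha\in D$. In particular $F=D^\circ$. A conical combination $(\alpha,1)=\sum_i t_i(\alpha^i,1)$ is the same thing as a convex combination $\alpha=\sum_it_i\alpha^i$. So the extreme rays of $K$ correspond bijectively to the set $E$ of extreme points of $D$.

*If $E$ is finite, then $F$ is a polyhedron.* Let $x\notin F$. Among the maximizers of $\alpha\mapsto\alpha x$ on $D$, choose a longest one, $e$. Then $ex>1$. If $e$ were the midpoint of two distinct points of $D$, both would be maximizers and one would be longer than $e$. Thus $e\in E$ and $x\notin E^\circ$. Since $F\subseteq E^\circ$, this proves
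$$F=E^\circ, \tag{1}$$
which is a polyhedron when $E$ is finite.

*If $F$ is a polyhedron, then $E$ is finite.* As $0$ is interior to $F$, we can scale the defining inequalities and write $F=B^\circ$, with $B$ finite and $0\in B$. Lemma 1 gives $D=\operatorname{conv}B$, and so $E\subseteq B$. □

### 2.1 Location of the Extreme Rays

The same argument gives the description of extreme rays that accompanies Theorem 1. Part 2 below corresponds to [10, Lemma 6], where it is derived from Straszewicz's theorem.

**Proposition 1.** *Under the hypotheses of Theorem 1:*

1. *the inequalities given by the extreme rays of $\operatorname{cl\,cone}A$ define $\mathcal F(A)$;*
2. *every vector spanning an extreme ray is a limit of positive multiples of elements of $A$.*

*Proof.* Keep the notation and the choice of origin above. Part 1 is (1), whose proof did not use finiteness. For part 2, put $B:=\operatorname{cl}\{\alpha/\beta\mid 0\ne(\alpha,\beta)\in A\}$. This is a compact subset of $D$, with $0\in B$ and $B^\circ=F$. The convex hull of a compact subset of $\mathbb R^n$ is compact [9, Theorem 17.2]. So Lemma 1 again gives $D=\operatorname{conv}B$ and $E\subseteq B$. □

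## 3 Aggregation Closure of a Covering Polyhedron

A *covering polyhedron* is a set $Q=\{x\in\mathbb R^n_+\mid Mx\ge d\}$ with $M\in\mathbb R_+^{m\times n}$ and $d\in\mathbb R^m_+$. It is *rational* if $M$ and $d$ can be chosen rational. The sets $\mathbb R^n_+$ and $\emptyset$ are rational covering polyhedra, given by $0x\ge0$ and $0x\ge1$. Following [3], the *aggregation closure* of $Q$ is
$$\mathcal A(Q):=\bigcap_{\lambda\in\mathbb R^m_+}\operatorname{conv}S_\lambda,\qquad S_\lambda:=\{z\in\mathbb N^n\mid\lambda Mz\ge\lambda d\}.$$

### 3.1 Outline and Two Standard Facts

We compare the intersection of the convex hulls with the convex hull of the intersection. If the two agree, we have a polyhedron. If they differ, the family splits into finitely many subfamilies, each with a strictly larger intersection. The following facts handle the first case and show that the splitting must stop. Vectors are compared componentwise.

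**Lemma 2 (Gordan–Dickson lemma [5]).** *Every upset has finitely many minimal points. Every nonempty collection of upsets of $\mathbb N^n$ has a member that is maximal under inclusion.*

*Proof.* Every infinite sequence in $\mathbb N$ has an infinite nondecreasing subsequence. Applying this to each coordinate in turn, every infinite sequence $z^1,z^2,\dots$ in $\mathbb N^n$ has $z^i\le z^j$ for some $i<j$. This gives the first claim. If the second failed, there would be upsets $U_1\subsetneq U_2\subsetneq\cdots$. Pick $z^i\in U_{i+1}\setminus U_i$. Then $z^i\le z^j$ with $i<j$ gives $z^j\in U_{i+1}\subseteq U_j$, a contradiction. □

**Lemma 3.** *The convex hull of an upset $U$ is a rational covering polyhedron.*

*Proof.* Assume $U\neq\emptyset$, and let $G$ be its finite set of minimal points. Then $U=G+\mathbb N^n$, so $\operatorname{conv}U=\operatorname{conv}G+\mathbb R^n_+$. By the Minkowski–Weyl theorem, a set generated by finitely many rational points and rays is defined by finitely many rational inequalities $ax\ge b$. Here each has $a\ge0$, because the unit vectors are recession directions. Those with $b<0$ can be dropped once we impose $x\ge0$. □

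### 3.2 The Maximal Counterexample

*Proof (Proof of Theorem 3).* For a family $\mathcal S$ of upsets, write
$$U(\mathcal S):=\bigcap_{S\in\mathcal S}S,\qquad C(\mathcal S):=\bigcap_{S\in\mathcal S}\operatorname{conv}S,$$
with $U(\emptyset):=\mathbb N^n$ and $C(\emptyset):=\mathbb R^n_+$. Call $\mathcal S$ *bad* if $C(\mathcal S)$ is not a rational covering polyhedron. Suppose that bad families exist. By Lemma 2, choose one for which the upset $U:=U(\mathcal S)$ is maximal.

We have $\operatorname{conv}U\subseteq C(\mathcal S)\subseteq\mathbb R^n_+$, and the first inclusion is strict by Lemma 3. So some $x^*\in C(\mathcal S)$ violates an inequality $ax\ge b$ that is valid for $U$ and has $a\ge0$. Increase every coefficient of $a$ slightly. The inequality stays valid for $U$ and violated by $x^*$, and all its coefficients are now positive. Hence
$$T:=\{z\in\mathbb N^n\mid az<b\}$$
is finite and disjoint from $U$.

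Every $S\in\mathcal S$ meets $T$, because $x^*\in\operatorname{conv}S$ and $ax^*<b$. Thus the subfamilies $\mathcal S_z:=\{S\in\mathcal S\mid z\in S\}$, for $z\in T$, cover $\mathcal S$, and
$$C(\mathcal S)=\bigcap_{z\in T}C(\mathcal S_z).$$
Since $U(\mathcal S_z)\supseteq U\cup\{z\}\supsetneq U$, no $\mathcal S_z$ is bad. So $C(\mathcal S)$ is a finite intersection of rational covering polyhedra, and is one itself. This contradicts the choice of $\mathcal S$. □

*Proof (Proof of Theorem 2).* Each $S_\lambda$ is an upset, since $\lambda M\ge0$. Apply Theorem 3. □

The extension in [11] follows in the same way. Let $Q\subseteq\mathbb R^n_+$ be a nonempty *covering set*, that is, a set defined by possibly infinitely many covering inequalities. Every inequality $ax\ge b$ valid for $Q$ has $a\ge0$, so any $k$ such inequalities cut out an upset of $\mathbb N^n$. The $k$-aggregation closure is the intersection of the convex hulls of these upsets. By Theorem 3 it is a rational covering polyhedron.

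### 3.3 Finitely Many Aggregations Suffice

In Theorem 3, no finite subfamily need give the same intersection. For example, the sets $\{x\in\mathbb R^2_+\mid x_1+x_2/t\ge1\}$, for $t=1,2,\dots$, are convex hulls of upsets. They decrease strictly to $\{x\in\mathbb R^2_+\mid x_1\ge1\}$.

For a covering polyhedron, however, the proofs in [8, 10] also yield finitely many aggregations that define the closure. This is not needed for Theorem 2, but we can recover it from Sect. 2. The constant $\gamma$ below is borrowed from [8, Lemma 6].

**Proposition 2.** *For a nonempty covering polyhedron $Q$, there is a finite set $\Lambda\subseteq\mathbb R^m_+$ with $\mathcal A(Q)=\bigcap_{\lambda\in\Lambda}\operatorname{conv}S_\lambda$.*

*Proof.* Let $A$ consist of all $(-a,-b)$ such that $ax\ge b$ is valid for some $S_\lambda$. This set contains $(0,\dots,0,1)$ and is invariant under positive scaling. By Lemma 3, $\mathcal F(A)=\mathcal A(Q)$. This closure is full-dimensional, as it contains $z+\mathbb R^n_+$ for any $z$ obtained by rounding up a point of $Q$. By Theorems 1 and 2 and Proposition 1, it is defined by finitely many inequalities from $\operatorname{cl}A$. It remains to show that $A$ is closed, since we can then take one multiplier for each of them.

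Let $a^tx\ge b_t$ be valid for $S_{\lambda^t}$, with $(a^t,b_t)\to(a,b)$. Each $S_{\lambda^t}$ is a nonempty upset, so $a^t\ge0$ and $a\ge0$. Put $J:=\{j\mid a_j=0\}$, and choose $\gamma\in\mathbb N$ with $\gamma M_{ij}\ge d_i$ whenever $M_{ij}>0$. The set
$$T:=\{z\in\mathbb N^n\mid az<b,\ z_j=\gamma\text{ for all }j\in J\}$$
is finite. We can therefore fix $t$ such that every $z\in T$ satisfies $a^tz<b_t$, and hence $\lambda^t(Mz-d)<0$.

Obtain $\lambda$ from $\lambda^t$ by setting to zero the entries of those rows $i$ that have $M_{ij}>0$ for some $j\in J$. These rows satisfy $M_iz\ge d_i$ on $T$, so $\lambda(Mz-d)<0$ on $T$ as well. Neither $az$ nor $\lambda Mz$ depends on the coordinates in $J$. Hence $\lambda(Mz-d)<0$ for every $z\in\mathbb N^n$ with $az<b$. That is, $ax\ge b$ is valid for $S_\lambda$. □

## 4 Epilogue

The characterization and its application rest on separate elementary facts. Theorem 1 comes from the compactness of the normalized cuts, and Theorem 2 from the ascending chain condition for upsets. The second proof is short because it splits the family of relaxations without having to select the strongest ones. The same splitting may be useful for other closures whose relaxations satisfy an ascending chain condition.
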